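# Fast Last-Iterate Rates for Gradient Tree Backup and Retrace on Ill-Conditioned and Singular Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference methods make off-policy learning stable under linear function approximation. However, the known $O(1/T)$ bounds for their last iterate deteriorate as the curvature $\delta$ of the projected Bellman error tends to zero, and off-policy sampling does nothing to keep $\delta$ away from zero. We show that a change of step sizes removes this dependence. Whenever the projected Bellman equation has a solution, the last iterate of gradient Tree Backup, gradient Retrace and GTD2 reaches a projected Bellman error of order $\tau\ell^3/(mT)$. Here $\tau$ is a mixing time, $m$ is the smallest positive eigenvalue of the feature covariance, and $\ell$ is of order $\min\{\log T,\,1+\log(1/\delta)\}$. The step sizes do not use $\delta$. The result holds along a single trajectory, with no projection, averaging or rank assumption. When the equation has no solution, the excess error is $\tilde O(T^{-1/2})$, again uniformly in $\delta$. Both rates are minimax optimal up to logarithmic factors.

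## 1 Introduction

An agent often has to evaluate one policy from data produced by another. With bootstrapping and function approximation, ordinary temporal-difference updates can then diverge. Touati et al. (2018) showed that this happens to Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016), and derived stable saddle-point versions, GTB and GRetrace. Their main result is an $O(1/k)$ mean-square bound for the unprojected last iterate. It also covers GTD and GTD2 (Sutton et al., 2008; 2009).

That bound is governed by the curvature $\delta$ of the objective. Its variance term grows like $\delta^{-2}$, its step sizes need $\delta$, and singular problems are left open. Its proof also takes the samples to be conditionally unbiased, which excludes traces computed along a trajectory. Later work allowed Markov noise and identified the exact asymptotic constant (Kaledin et al., 2020; Haque et al., 2024), but still needs nonsingularity and step sizes tuned to $\delta$. Fast rates free of the curvature are known for *averaged* iterates (Raj et al., 2022; Kobeissi & Berthier, 2026).

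In this paper, we obtain such a rate for the unprojected *last* iterate under Markov noise. One schedule gives $\tilde O(1/T)$ uniformly in $\delta$, and $O(1/T)$ with no factor $\log T$ on each fixed problem. The updates are unchanged. The difference is that the ratio of the two step sizes moves during the run, and the primal variable starts out as the fast one.

The same analysis gives two more results. If $\delta$ is known, it lowers the dependence in the bound of Touati et al. from $\delta^{-2}$ to the optimal $\delta^{-1}$, at every iteration. It also covers singular systems with no solution, for which the best uniform rate is of order $T^{-1/2}$.

## 2 Background and notation

We consider a finite Markov decision process with discount $\gamma\in[0,1)$, target policy $\pi$ and behavior policy $\mu$. Rewards satisfy $|r(s,a)|\le r_{\max}$, and features $\phi(s,a)\in\mathbb R^d$ satisfy $\|\phi(s,a)\|\le1$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_B^2=x^\top Bx$. The letter $C$ denotes an absolute constant that may change from line to line. We observe one trajectory $X_k=(s_k,a_k)$ under $\mu$ and write $\phi_k=\phi(X_k)$.

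**Assumption 1.** The chain $(X_k)$ has a stationary distribution $\xi$ that is positive on every pair the chain can visit. From any such pair, the law after $j$ steps is within total variation $2^{-\lfloor j/t_{\rm mix}\rfloor}$ of $\xi$.

**Gradient off-policy learning.** Let $\lambda\in[0,1]$. Set $\kappa=\pi(a|s)$ for Tree Backup and $\kappa=\min\{1,\pi(a|s)/\mu(a|s)\}$ for Retrace. With $e_{-1}=0$, define

$$
e_k=\lambda\gamma\kappa(X_k)e_{k-1}+\phi_k,\qquad \hat A_k=e_k\big(\gamma\,\mathbb E_\pi\phi(s_{k+1},\cdot)-\phi_k\big)^\top,
$$

$$
\hat b_k=r(X_k)e_k,\qquad \hat M_k=\phi_k\phi_k^\top .
$$

The algorithm of Touati et al. is

$$
\theta_{k+1}=\theta_k-\alpha_k\hat A_k^\top\omega_k,\qquad
\omega_{k+1}=\omega_k+\eta_k\big(\hat A_k\theta_k+\hat b_k-\hat M_k\omega_k\big).\tag{1}
$$

We start it from a deterministic $\theta_0$ and $\omega_0=0$. Let $A,b,M$ be the means of $\hat A_k,\hat b_k,\hat M_k$ for the stationary chain, with a trace that extends over the infinite past.

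The vectors $e_k$ and $\omega_k$ lie in $W=\operatorname{range}(M)$, and $M^{-1}$ always denotes the inverse on $W$. The mean squared projected Bellman error (MSPBE) is

$$
J(\theta)=\tfrac12\|A\theta+b\|_{M^{-1}}^2=\max_{\omega\in W}\Big(\langle A\theta+b,\omega\rangle-\tfrac12\|\omega\|_M^2\Big).
$$

Its Hessian is $H=A^\top M^{-1}A$. We exclude the trivial case $A=0$, and let $m$ and $\delta$ be the smallest *positive* eigenvalues of $M$ and $H$.

The set $\Theta^\star$ of minimizers of $J$ is never empty. Fix $\theta^\star\in\Theta^\star$, and put $J^\star=J(\theta^\star)$ and $\omega^\star=M^{-1}(A\theta^\star+b)$. Then $A^\top\omega^\star=0$ and

$$
J(\theta)-J^\star=\tfrac12\|\theta-\theta^\star\|_H^2\ \ge\ \tfrac\delta2\operatorname{dist}(\theta,\Theta^\star)^2.\tag{2}
$$

We call the problem *solvable* if $A\theta+b=0$ has a solution. In that case $J^\star=0$ and $\omega^\star=0$. Every problem with nonsingular $A$ is solvable.

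## 3 Limits of off-policy evaluation with function approximation

We first determine what any method can hope for. In this section $\lambda=0$ and $r_{\max}\le1$. An estimator $\hat\theta$ sees $X_0,\dots,X_T$ and knows the features, rewards and policies.

**Proposition 1.** Let $d\ge1$ and $t\ge7$ be integers, $m=5/(8d)$, $0<\delta\le m$ and $T\ge t/(m\delta)$. There is a finite family of solvable problems with $t_{\rm mix}=t$, $M=mI$, $H=\delta I$ and $\|\theta^\star\|\le1$ such that every estimator satisfies, on some member of the family,

$$
\mathbb E J(\hat\theta)=\frac\delta2\,\mathbb E\|\hat\theta-\theta^\star\|^2\ge\frac{t}{200\,mT}.
$$

This lower bound on the MSPBE does not grow as $\delta\to0$, which leaves room for a uniform $1/T$ rate. Without solvability, no such rate exists.

**Proposition 2.** For every $T\ge1$ there are two unsolvable problems with $d=2$, $t_{\rm mix}=2$, $M=I/65$, $\|\theta^\star\|\le1$ and $\|\omega^\star\|\le1$ such that every estimator satisfies, on one of them,

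$$
\mathbb EJ(\hat\theta)-J^\star\ge\frac1{6000\sqrt T}.
$$

Both constructions are in Appendix A.

## 4 Gradient off-policy algorithms with a moving step-size ratio

Our schedule is motivated by three features of the analysis below.

- In the norm $\|\theta\|^2+(\alpha_k/\eta_k)\|\omega\|^2$, the bilinear terms of (1) cancel for every sample. On a solvable problem, stability therefore needs a bound on $\sum_k\alpha_k\eta_k$, but none on $\sum_k\alpha_k^2$.
- Without curvature, the initial error decays like $1/\sum_k\alpha_k$.
- The last iterate has small variance only if the final steps are small.

With a fixed ratio $\eta_k/\alpha_k$, the first point limits $\sum_k\alpha_k$ to order $\sqrt T$. We instead keep $\eta_k$ near $1/(mT)$ throughout, and let $\alpha_k$ fall from a constant to order $1/T$.

Algorithm 1 uses a bound $L$ on the samples and a mixing time $\tau$. Both are specified in the next section.

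---

**Algorithm 1.** Gradient off-policy learning with a moving ratio

**Given:** horizon $T$ and constants $L,m,\tau$, with $n=mT/\tau\ge2^{22}$.

1. Set $S_0=N:=n/(2^{13}\log^2n)$, which exceeds $2$.
2. Define $S_0>S_1>\dots>S_T=1$ by
$$
\frac1{1+\log S_k}=\frac kT+\frac{1-k/T}{1+\log S_0}.\tag{3}
$$
3. For $k=0,\dots,T-1$, update the trace and apply (1) with
$$
\alpha_k=\frac{8\,(S_k-S_{k+1})}{L^2},\qquad \eta_k=\frac{16\,(S_k-S_{k+1})}{m\,S_{k+1}}.
$$
4. Return $\theta_T$.

---

## 5 Convergence Rate Analysis

We analyze (1) under two conditions on the samples. Let $(\mathcal F_k)$ be a filtration for which $(\hat A_k,\hat b_k,\hat M_k)$ is $\mathcal F_{k+1}$-measurable, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. From here on, $m$ and $\delta$ may be replaced by any positive lower bounds.

**Assumption 2.** The vector $\hat b_k$ and the ranges of $\hat A_k,\hat M_k$ lie in $W$. Moreover $\|\hat A_k\|\le L$, $\|\hat b_k\|\le Lr_{\max}$, $0\preceq\hat M_k\preceq I$ and $H\preceq L^2I$.

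**Assumption 3.** There is an integer $\tau\ge1$ such that, for all $k\ge0$, $l\ge1$ and $j\ge l\tau$,

$$
\|\mathbb E_k\hat A_{k+j}-A\|\le Lm2^{-l},\quad
\|\mathbb E_k\hat b_{k+j}-b\|\le Lr_{\max}m2^{-l},\quad
\|\mathbb E_k\hat M_{k+j}-M\|\le m2^{-l}.
$$

Conditionally unbiased samples satisfy Assumption 3 with $\tau=1$. The next proposition covers trajectories and is proved in Appendix B.

**Proposition 3.** Under Assumption 1, GTB and GRetrace satisfy Assumptions 2 and 3 with

$$
L=\frac2{1-\lambda\gamma},\qquad \tau=\Big\lceil2\max\Big\{t_{\rm mix},\frac1{1-\lambda\gamma}\Big\}\log_2\frac{12}m\Big\rceil .
$$

So does GTD2 with importance ratios at most $\bar\varrho$, on taking $\lambda=0$ and $L=2\bar\varrho$. If $\hat M_k$ is replaced by $I$, as in GTD, these statements hold with $M=I$ and $m=1$.

Our bounds involve two further quantities:

$$
R=L\big(r_{\max}+\|\theta_0\|+\|\theta^\star\|\big)+\|\omega^\star\|,\qquad
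\ell=\min\Big\{\log n,\ \log\frac{eL^2}\delta\Big\}.
$$

**Proposition 4 (main result).** Let Assumptions 2 and 3 hold and let the problem be solvable. Then the output of Algorithm 1 satisfies

$$
\mathbb EJ(\theta_T)\le C\,\frac{\tau R^2\ell^3}{mT},\qquad
\mathbb E\operatorname{dist}(\theta_T,\Theta^\star)^2\le C\,\frac{\tau R^2\ell^3}{m\delta T}.
$$

*Sketch of proof (complete in Appendices C and D).* The cancellation described in Section 4 bounds the iterates in mean square. We then express the final error through the adjoint of the mean recursion. The adjoint has a Lyapunov function, equal to $S_k$ times its energy plus the saddle function. This shows that the adjoint energy is $O(1/S_k)$ whatever $\delta$ is, and that it decays faster once $S_k>1/\delta$. Markov noise is handled by conditioning at the lags $\tau,2\tau,\dots$ together, which avoids a further factor $\log T$. ∎

Since $\ell\le\log T$, the MSPBE bound is uniform in $\delta$. Since $\ell\le\log(eL^2/\delta)$, both bounds are $O(1/T)$ on a fixed problem. There is no remainder term and no explicit dependence on $d$. The restriction $n\ge2^{22}$ is harmless, because for smaller $n$ the initial point already has $J(\theta_0)\le R^2/2\le CR^2/n$.

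When $\hat M_k=I$, the result reads

$$
\mathbb E\|A\theta_T+b\|^2\le C\tau R^2\,\frac{\log^3T}{T}.
$$

In this case neither the schedule nor the bound involves the conditioning of $A$ or of the features.

If $\delta$ is known, the horizon and the factor $\ell^3$ can both be dropped.

**Proposition 5.** Let Assumptions 2 and 3 hold and let the problem be solvable. Run (1) with

$$
\alpha_k=\frac8{\delta(k+K)},\qquad\eta_k=\frac{16}{m(k+K)},\qquad K=\frac{2^{13}L^2\tau}{m\delta}.
$$

Then, with $\beta=\eta_k/\alpha_k$, for every $k\ge0$,

$$
\mathbb E\Big[\operatorname{dist}(\theta_k,\Theta^\star)^2+\frac{\|\omega_k\|^2}\beta\Big]
\le C\Big\{\frac{K^2\|\theta_0-\theta^\star\|^2}{(k+K)^2}+\frac{\tau R^2}{m\delta(k+K)}\Big\}.
$$

This has the same form as Proposition 4 of Touati et al. Their variance term is of order $c(M)\sigma^2(1+\|\theta^\star\|^2)/(\delta^2k)$, where $c(M)$ is the condition number of $M$ and $\sigma^2$ bounds the second moment of the joint update. They use the ratio $8\|H\|/m$, so bounding the samples by $L$ gives a $\sigma^2$ of order at least $L^2\|H\|/m$. In their setting $\tau=1$. With $\theta_0=0$ and unit rewards, the gain is therefore at least of order $c(M)\|H\|/\delta$, the product of the two condition numbers.

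On the problems of Proposition 1, we have $R\le4$ when $\theta_0=0$. In that range, Proposition 5 is thus optimal in $t_{\rm mix},m,\delta$ and $T$ up to a factor $\log(12/m)$. Proposition 4 is optimal up to a factor $\ell^3\log(12/m)$.

**Singularity.** Touati et al. ask for a finite-sample analysis of singular problems, noting that these have either many solutions or none. Propositions 4 and 5 settle the first case. The following result covers the second.

**Proposition 6.** Let Assumptions 2 and 3 hold. Modify Algorithm 1 by taking $S_0=\sqrt N$ and $\eta_k=16(S_k-S_{k+1})/m$. Then, whether or not the problem is solvable,

$$
\mathbb EJ(\theta_T)-J^\star\le CR^2\min\Big\{\frac{\log n}{\sqrt n},\ \frac{L^2\log^2(eL^2/\delta)}{\delta n}\Big\}.
$$

By Proposition 2, the dependence of the first term on $T$ is optimal up to the logarithm.

## 6 Related Work and Discussion

| Paper | Samples | Output | Guarantee |
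|---|---|---|---|
| Liu et al. (2015); Wang et al. (2017) | i.i.d.; Markov | projected, averaged | MSPBE of order $T^{-1/2}$ |
| Touati et al. (2018) | unbiased | last iterate | $O(1/(\delta^2T))$ parameter error, $A$ nonsingular |
| Kaledin et al. (2020); Haque et al. (2024) | Markov | last iterate | $O(1/T)$, $A$ nonsingular, steps depend on $\delta$ |
| Raj et al. (2022) | i.i.d. or Markov | averaged | $O(1/T)$, free of the strong-convexity parameter |
| Li et al. (2024), for TDC | i.i.d. | last iterate | $\tilde O(1/T)$ with high probability, polynomial in inverse eigenvalues |
| Proposition 4 | Markov, with traces | last iterate | MSPBE $\tilde O(1/T)$ uniformly in $\delta$, $O(1/T)$ for fixed $\delta$, any rank |

*Table 1. Rates for gradient TD methods.*

**Rates free of the curvature.** The closest earlier work is Raj et al. (2022), who obtained curvature-free $O(1/T)$ rates for gradient TD. Their guarantees concern averaged iterates, and use bounded iterates or prior curvature information; see the discussions in Haque et al. (2024) and Lee & Orabona (2026). To our knowledge, Proposition 4 is the first such rate for the last iterate. It needs no bounded domain, although it does need a lower bound on $m$ unless $\hat M_k=I$.

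Lakshminarayanan & Szepesvári (2018) studied when constant steps and averaging can give uniform $1/T$ rates. For on-policy TD(0), Kobeissi & Berthier (2026) prove one with averaging and i.i.d. samples, and it is also free of $m$. Under Markov noise, Lee & Orabona (2026) obtain a curvature-free $\tilde O(T^{-1/2})$ rate together with a curvature-dependent fast rate, again with averaging.

**Sharp and singular analyses.** The leading term of Haque et al. (2024) is the exact asymptotic covariance. That of Mou et al. (2024), for averaged linear stochastic approximation, is instance-optimal. On a fixed well-conditioned problem these terms can be smaller than our bounds, whose strength is uniformity. For singular problems, Na & Lee (2026) add a regularizer to GTD2, prove almost sure convergence and bound the resulting bias. We keep the original objective and give finite-sample rates.

**Origins of the techniques.** Horizon-dependent schedules for last iterates are due to Ge et al. (2019) and Jain et al. (2019), and were used for TD(0) by Li et al. (2026). Curvature-free stability of unprojected TD(0) was proved by Lee & Orabona (2025). Conditioning one mixing time into the past follows Bhandari et al. (2018) and Srikant & Ying (2019). Our Lyapunov function is related to the potentials $t\|\nabla f\|^2+f$ (Diakonikolas & Wang, 2022) and to the cross terms of hypocoercivity (Villani, 2009). The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009). The new elements are the moving ratio and the adjoint estimate that controls it.

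## 7 Conclusion

On solvable problems, small curvature costs gradient TD methods only a logarithmic factor in the MSPBE of the last iterate, provided the ratio of their step sizes is allowed to move. Solvability, rather than nonsingularity, separates the uniform rate $1/T$ from $1/\sqrt T$. Our bounds are in mean square, and their absolute constants are large. We do not know whether the factor $\ell^3$ can be removed.

## A Proofs of Propositions 1 and 2

We use one consequence of Pinsker's inequality. If two laws have KL divergence at most $1/2$, their total variation is at most $1/2$, so any test between them has average error at least $1/4$. We write $\mathbf e_i$ for the coordinate vectors.

**Proof of Proposition 1.** The states are triples $(i,\varsigma,\sigma)\in\{1,\dots,d\}\times\{\pm1\}^2$, with reward $\varsigma\sigma$. There are two actions, with features $\varsigma\mathbf e_i$ and $\varsigma\mathbf e_i/2$. The behavior policy is uniform, and the target policy takes the first action.

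Put $\varepsilon^2=td/(12T)\le1/4$, and index the family by $v\in\{\pm1\}^d$. Whatever the action, the state is kept with probability $1-1/t$ and is otherwise redrawn. In a draw, $i$ and $\varsigma$ are independent and uniform, and $\sigma$ has conditional mean $\varepsilon v_i$. The initial state is also such a draw. As $(1-1/t)^j\le2^{-j/t}$, we may take $t_{\rm mix}=t$.

A redrawn feature has mean zero, so

$$
M=\frac5{8d}I,\qquad b=\frac{3\varepsilon}{4d}v,\qquad A=-\frac adI,\qquad a=\frac58-\frac34\gamma\Big(1-\frac1t\Big).
$$

Because $t\ge7$, every $a\in(0,5/8]$ is attained by some $\gamma\in[0,1)$. Choose $a^2=5d\delta/8$. Then $H=\delta I$ and

$$
\theta^\star=\frac{3\varepsilon}{4a}v,\qquad\|\theta^\star\|^2=\frac{3t}{64\,m\delta T}\le1 .
$$

Reveal the redraw times to the estimator. The expected number of draws is $1+T/t\le2T/t$. Flipping one coordinate of $v$ therefore gives a KL divergence of at most

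$$
\frac{2T}{td}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{6T\varepsilon^2}{td}=\frac12 .
$$

Under a uniform $v$, each coordinate of $\hat\theta$ thus fails to have the correct sign with probability at least $1/4$. The average risk is at least $\|\theta^\star\|^2/4$. Multiplying by $\delta/2$ gives $3t/(512\,mT)\ge t/(200\,mT)$. ∎

**Proof of Proposition 2.** The states are $\pm\mathbf e_1,\pm\mathbf e_2$. The actions are these four vectors and a fifth action $\diamond$. The target policy takes $\diamond$. The behavior policy takes $\diamond$ with probability $1/65$ and each other action with probability $16/65$. For $a\neq\diamond$, set

$$
\phi(s,a)=\frac a8,\qquad r(s,a)=\frac{\langle\mathbf e_1,a\rangle}8,\qquad P(s'|s,a)=\frac14+\frac{\langle s',Ba\rangle}{16}.
$$

For $a=\diamond$, the feature is $s$, the reward is $0$ and the next state is uniform. The initial state is uniform. Take $\gamma=9/10$, $\varepsilon=(2T)^{-1/2}$ and

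$$
\gamma B^\top=2I+D_\pm,\qquad D_\pm=\begin{pmatrix}\pm\varepsilon&0\\ \sqrt\varepsilon&0\end{pmatrix}.
$$

The entries of $B$ are at most $10/3$ in absolute value, so all transition probabilities are at least $1/24$. The law of $X_{k+2}$ does not depend on $X_k$, so $t_{\rm mix}=2$.

We have $\mathbb E[s's'^\top|a]=I/2$ for every action, and $\mathbb E[s'|a]=Ba/8$ for $a\ne\diamond$. With $m=1/65$, this gives $M=mI$, $A=\frac m2D_\pm$ and $b=\frac m2\mathbf e_1$. Hence, writing $\vartheta$ for the first coordinate of $\theta$,

$$
J(\theta)=\frac m8\big[(1\pm\varepsilon\vartheta)^2+\varepsilon\vartheta^2\big]>0,\qquad
J(\theta)-J^\star=\frac{m\varepsilon(1+\varepsilon)}8\Big(\vartheta\pm\frac1{1+\varepsilon}\Big)^2 .
$$

We may take $\theta^\star=\mp\mathbf e_1/(1+\varepsilon)$, and $\|\omega^\star\|\le\|b\|/m=1/2$.

For each action, the two kernels differ in at most two entries, each by at most $\varepsilon/7$. Bounding KL by $\chi^2$, the trajectories have divergence at most $48T\varepsilon^2/49\le1/2$. On one of the two problems, the estimate of $\vartheta$ thus fails to have the correct sign with probability at least $1/4$. On that event the excess error is at least $m\varepsilon/16$. Finally, $m\varepsilon/64\ge1/(6000\sqrt T)$. ∎

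## B Proof of Proposition 3

Take $\mathcal F_k=\sigma(X_0,\dots,X_k)$. Every visited feature lies in $W$, because its pair has positive mass under $\xi$. As $0\le\kappa\le1$, we have $\|e_k\|\le1/(1-\lambda\gamma)$. This gives the bounds on the samples.

For the stationary trace $e$, Minkowski's inequality gives $(\mathbb E\langle e,u\rangle^2)^{1/2}\le\|u\|_M/(1-\lambda\gamma)$. Thus $|\langle u,A\theta\rangle|\le L\|u\|_M\|\theta\|$, which means $H\preceq L^2I$.

Let $t_*=\max\{t_{\rm mix},1/(1-\lambda\gamma)\}$, so that $\lambda\gamma\le2^{-1/t_*}$. Delete from $e_{k+j}$ the features that are more than $j/2$ steps old. This changes $\hat A_{k+j}$ by at most $L2^{-j/(2t_*)}$, and the same holds for its stationary version.

The truncated matrix has norm at most $L$ and depends only on the chain from time $k+\lceil j/2\rceil$ onward. By Assumption 1, its conditional mean given $\mathcal F_k$ is within $4L2^{-j/(2t_*)}$ of its stationary mean. For $j\ge l\tau$, we obtain

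$$
\|\mathbb E_k\hat A_{k+j}-A\|\le6L2^{-j/(2t_*)}\le6L(m/12)^l\le Lm2^{-l}.
$$

The same argument applies to $\hat b_k$ and $\hat M_k$.

For GTD2, $\hat A_k=\varrho_k\phi(s_k)(\gamma\phi(s_{k+1})-\phi(s_k))^\top$ and $\hat b_k=\varrho_kr(X_k)\phi(s_k)$, where $\varrho_k\le\bar\varrho$ is the importance ratio. The proof applies with $e_k=\varrho_k\phi(s_k)$. If $\hat M_k=I$, then $W=\mathbb R^d$ and $H=A^\top A\preceq L^2I$, and the rest is unchanged. ∎

## C Convergence Rate Analysis

### C.1 A bound for general step sizes

Replace $(\hat A_k,\theta,r_{\max},\alpha_k,\delta)$ by $(\hat A_k/L,\,L\theta,\,Lr_{\max},\,L^2\alpha_k,\,\delta/L^2)$. This preserves (1), $J$ and $R$. We therefore assume $L=1$ in Appendices C and D, so that $\|A\|$, $\|M\|$, $\|H\|$, $m$ and $\delta$ are all at most $1$.

Write $\beta_k=\eta_k/\alpha_k$ and $h_k=\sqrt{\alpha_k\eta_k}$, with $\beta_{-1}=\beta_0$ and $\beta_T=\beta_{T-1}$. Unless stated otherwise, $k$ ranges over $0\le k<T$. Consider positive deterministic step sizes and positive weights $S_0,\dots,S_T$ such that:

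- **(S1)** $\alpha_k$ and $\eta_k$ are nonincreasing, $\beta_k$ is nondecreasing, and $\alpha_i\le\frac54\alpha_k$ whenever $0\le k-i\le\tau$.
- **(S2)** $0\le S_k-S_{k+1}\le\alpha_k/8$ and $2/S_{k+1}\le m\beta_k\le2$.
- **(S3)** $\tau\eta_0S_0\le1/20$ and $\tau\sum_kh_k^2\le1/20$.
- **(S4)** $\omega^\star=0$ or $\beta_0\ge1$.

These conditions imply

$$
S_k\ge1,\qquad \tau\eta_k,\ \tau h_k,\ \eta_kS_k\le\tfrac1{20},\qquad\alpha_k\le\tfrac1{40},\qquad m\sqrt{\beta_k}\le\sqrt2,\qquad\|\omega^\star\|\le\sqrt{\beta_0}\,R.\tag{4}
$$

Let $x_k=\theta_k-\theta^\star$, $w_k=\omega_k-\omega^\star$ and $\mathcal E_k=\|x_k\|^2+\|w_k\|^2/\beta_k$. By (S4), $\mathcal E_0\le R^2$. For $0\le k\le T$, define

$$
p_k=\frac1{S_k}\exp\Big(-\frac12\sum_{j=k}^{T-1}\frac{\alpha_j}{S_{j+1}+1/\delta}\Big),
$$

and set

$$
\mathcal B=p_0\mathcal E_0+\tau R^2\Big(\sum_kh_k^2p_k+\max_k\eta_kp_k\Big).
$$

**Proposition 7.** Under Assumptions 2 and 3 and (S1)–(S4),

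$$
\mathbb EJ(\theta_T)-J^\star\le CS_T\mathcal B,\qquad
\mathbb E\Big[\operatorname{dist}(\theta_T,\Theta^\star)^2+\frac{\|w_T\|^2}{\beta_T}\Big]\le C\Big(S_T+\frac1\delta\Big)\mathcal B .
$$

The proof takes the next three subsections. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector, and $k_l=\max\{k-l\tau,0\}$. The iterate $(\theta_k,\omega_k)$ is $\mathcal F_k$-measurable.

### C.2 Stability

**Lemma 1.** There are deterministic numbers $R_k\ge R$ with $\sum_k\alpha_k(R_k-R)^2\le CR^2$ such that

$$
\|\theta_k\|_2\le CR,\qquad\|\omega_k\|_2\le C\sqrt{\beta_k}\,R,\qquad\|(\hat M_k-M)\omega_k\|_2\le CR_k,\tag{5}
$$

$$
\sum_{l\ge0}2^{-l}\|\theta_{k_l}-\theta_{k_{l+1}}\|_2\le C\tau h_kR,\qquad
\sum_{l\ge0}2^{-l}\|\omega_{k_l}-\omega_{k_{l+1}}\|_2\le C\tau\eta_kR_k.\tag{6}
$$

*Proof.* **One step.** Put $\chi_k=\hat A_k^\top\omega^\star$ and $\zeta_k=\hat A_k\theta^\star+\hat b_k-\hat M_k\omega^\star$. Then

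$$
x_{k+1}=x_k-\alpha_k(\hat A_k^\top w_k+\chi_k),\qquad w_{k+1}=w_k+\eta_k(\hat A_kx_k-\hat M_kw_k+\zeta_k).
$$

Expand $\|x_{k+1}\|^2+\|w_{k+1}\|^2/\beta_k$, which is at least $\mathcal E_{k+1}$. The two terms in $\langle w_k,\hat A_kx_k\rangle$ cancel. Since $\hat M_k^2\preceq\hat M_k$, the second-order terms are at most

$$
2h_k^2(\mathcal E_k+R^2)+3h_k^2\big(\mathcal E_k+\|w_k\|_{\hat M_k}^2+R^2\big).
$$

Using $3\eta_k\le1$, we get

$$
\mathcal E_{k+1}+\alpha_k\|w_k\|_{\hat M_k}^2\le\mathcal E_k+5h_k^2(\mathcal E_k+R^2)+2\alpha_k\big(\langle w_k,\zeta_k\rangle-\langle x_k,\chi_k\rangle\big).\tag{7}
$$

**Increments.** Define the finite nonnegative quantities $a_k$, $Z$ and $\tilde a_k$ by

$$
a_k^2=\mathbb E\|w_k\|_{\hat M_k}^2,\qquad Z^2=R^2+\max_{k\le T}\mathbb E\mathcal E_k+\sum_k\alpha_ka_k^2,
$$

$$
\tilde a_k=a_k+\sum_{l\ge0}\Big(\frac58\Big)^l\frac1\tau\sum_{k_{l+1}\le i<k_l}a_i .
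$$

Since $\alpha_k$ is nonincreasing, $\sum_{k\ge j}\alpha_ka_{k-j}^2\le Z^2$ for every $j\ge0$. Minkowski's inequality then gives $\sum_k\alpha_k\tilde a_k^2\le16Z^2$.

We have $\|\omega_i\|_2\le2\sqrt{\beta_i}Z$, and hence $\|\theta_{i+1}-\theta_i\|_2\le2h_iZ$. Also $\|\omega_{i+1}-\omega_i\|_2\le\eta_i(2Z+a_i)$. For $k_{l+1}\le i<k_l$, (S1) bounds both $h_i/h_k$ and $\eta_i/\eta_k$ by $(5/4)^{l+1}$. So (6) holds with $Z$ in place of $R$ and $Z+\tilde a_k$ in place of $R_k$.

**Closing the bound.** Since $A\theta^\star+b-M\omega^\star=0$ and $A^\top\omega^\star=0$, we have for $i\le k$

$$
\|\mathbb E_i\zeta_k\|\le2^{-\lfloor(k-i)/\tau\rfloor}R,\qquad\|\mathbb E_i\chi_k\|\le2^{-\lfloor(k-i)/\tau\rfloor}\sqrt{\beta_0}\,R .
$$

Telescoping gives

$$
\mathbb E\langle w_k,\zeta_k\rangle=\langle w_0,\mathbb E\zeta_k\rangle+\sum_{l:\,k_l>0}\mathbb E\langle\omega_{k_l}-\omega_{k_{l+1}},\mathbb E_{k_l}\zeta_k\rangle,
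$$

and similarly for $\mathbb E\langle x_k,\chi_k\rangle$. Using the increment bounds and $\alpha_k\sqrt{\beta_0}\le h_k$, we find

$$
\sum_k\alpha_k\big(|\mathbb E\langle w_k,\zeta_k\rangle|+|\mathbb E\langle x_k,\chi_k\rangle|\big)\le4\tau h_0R^2+CR\tau\sum_kh_k^2(Z+\tilde a_k)\le CRZ .
$$

The last step uses (S3) and the Cauchy–Schwarz bound $\tau\sum_kh_k^2\tilde a_k\le4Z(\tau\eta_0)^{1/2}(\tau\sum_kh_k^2)^{1/2}$.

Now take expectations in (7) and sum up to an arbitrary time. This bounds each of the last two terms of $Z^2$ by $R^2+Z^2/4+CRZ$. Hence $Z\le CR$. With $R_k=R+\tilde a_k$, this proves everything except the last inequality of (5).

**The last inequality.** We have $\|\hat M_k\omega_k\|_2\le a_k+R\le R_k$. By (4) and (6), $\|\omega_k-\omega_{k_1}\|_2\le CR_k$. It therefore suffices to bound $\|M\omega_{k_1}\|_2$. This is zero if $k<\tau$. Otherwise, Assumption 3 and Jensen's inequality give

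$$
\|M\omega_{k_1}\|_2\le\|\hat M_k\omega_{k_1}\|_2+m\|\omega_{k_1}\|_2\le CR_k+Cm\sqrt{\beta_k}\,R\le CR_k.\qquad∎
$$

### C.3 The adjoint recursion

Let $\mathcal H=\operatorname{range}(A^\top)\times W$. Starting from a terminal value $(v_T,u_T)\in\mathcal H$, define backward in time

$$
y_k=A^\top u_k,\qquad q_k=Av_k-Mu_k,\qquad v_k=v_{k+1}-\alpha_ky_{k+1},\qquad u_k=u_{k+1}+\eta_kq_{k+1}.
$$

The pair $(v_k,u_k)$ stays in $\mathcal H$ and is a deterministic linear function of the terminal value. Moreover,

$$
y_k=y_{k+1}+\eta_kA^\top q_{k+1},\qquad q_k=q_{k+1}-\alpha_kAy_{k+1}-\eta_kMq_{k+1}.\tag{8}
$$

Define the energy, the saddle function and the Lyapunov function by

$$
\Gamma_k=\|y_k\|^2+\beta_{k-1}\|q_k\|^2,\qquad\Lambda_k=\langle Av_k,u_k\rangle-\tfrac12\|u_k\|_M^2,\qquad V_k=S_k\Gamma_k+\Lambda_k .
$$

**Lemma 2.** The map $(v_T,u_T)\mapsto(y_T,q_T)$ is a bijection of $\mathcal H$. For $0\le k\le T$,

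$$
\tfrac34S_k\Gamma_k\le V_k\le\tfrac54(S_k+1/\delta)\Gamma_k .\tag{9}
$$

Furthermore,

$$
\Gamma_0\le2p_0V_T,\qquad\Gamma_{k+1}\le2p_kV_T,\qquad\sum_k\frac{\eta_k^2}{\alpha_kp_k}\|q_{k+1}\|_M^2\le2V_T.\tag{10}
$$

*Proof.* **Comparison.** Drop the index $k$. Expanding $\|q\|^2_{M^{-1}}$ shows that

$$
\Lambda=\tfrac12\|v\|_H^2-\tfrac12\|q\|_{M^{-1}}^2 .
$$

We also have $\|v\|_H^2=\langle Av,M^{-1}q\rangle+\langle v,y\rangle$. Since $v\in\operatorname{range}(A^\top)$, we have $\|v\|\le\|v\|_H/\sqrt\delta$. Hence

$$
\|v\|_H\le\|q\|_{M^{-1}}+\|y\|/\sqrt\delta .
$$

In particular, $y=q=0$ forces $v=0$ and then $u=0$, which proves bijectivity. It also follows that

$$
-\tfrac12\|q\|_{M^{-1}}^2\le\Lambda\le\tfrac12\|q\|_{M^{-1}}^2+\|y\|^2/\delta .
$$

By (S2), $\frac12\|q_k\|_{M^{-1}}^2\le\frac14S_k\beta_{k-1}\|q_k\|^2$. This gives (9).

**One step.** Write $y,q$ for $y_{k+1},q_{k+1}$, and $\alpha,\eta,\beta,h$ for the values at $k$. By (8) and $\beta_{k-1}\le\beta$,

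$$
\begin{aligned}
\Gamma_k&\le\Gamma_{k+1}-2\beta\eta\|q\|_M^2+\eta^2\|A^\top q\|^2+\beta\|\alpha Ay+\eta Mq\|^2\\
&\le(1+2h^2)\Gamma_{k+1}-2(1-\eta)\beta\eta\|q\|_M^2 .
\end{aligned}
$$

Direct expansion gives

$$
\Lambda_k=\Lambda_{k+1}-\alpha\|y\|^2+\eta\|q\|^2-\alpha\eta\langle Ay,q\rangle-\tfrac12\eta^2\|q\|_M^2 .
$$

The last two terms sum to at most $\frac12\alpha^2\|y\|_H^2\le\frac12\alpha^2\|y\|^2$. Substitute $\alpha\|y\|^2=\alpha\Gamma_{k+1}-\eta\|q\|^2$, and use $2\|q\|^2\le S_k\beta\|q\|_M^2$, which follows from (S2). We obtain

$$
\Lambda_k\le\Lambda_{k+1}-\alpha(1-\alpha/2)\Gamma_{k+1}+S_k\beta\eta\|q\|_M^2 .
$$

Combining the two bounds with $S_k-S_{k+1}\le\alpha/8$ gives

$$
V_k\le V_{k+1}-\alpha\Big(1-\frac\alpha2-\frac18-2\eta S_k\Big)\Gamma_{k+1}-(1-2\eta)S_k\beta\eta\|q\|_M^2 .
$$

By (4), the first bracket is at least $3/4$ and $1-2\eta\ge1/2$. The upper bound in (9) then yields

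$$
V_k+\frac{S_k\eta^2}{2\alpha}\|q\|_M^2\le\exp\Big(-\frac{\alpha}{2(S_{k+1}+1/\delta)}\Big)V_{k+1}=\frac{S_kp_k}{S_{k+1}p_{k+1}}V_{k+1}.
$$

**Summation.** Divide by $S_kp_k$ and sum, using $S_Tp_T=1$ and $V_0\ge0$. This gives the third inequality of (10), as well as $V_k\le S_kp_kV_T$. By (9), $\Gamma_k\le\frac43p_kV_T$. Finally, $p_{k+1}/p_k\le e^{\alpha_k/2}(1+\alpha_k/8)\le3/2$. ∎

### C.4 Proof of Proposition 7

By Lemma 2, $V_T$ is a positive definite quadratic form on $\mathcal H$. The linear forms on $\mathcal H$ therefore make up a Euclidean space, with norm $\|f\|_*=\sup_{V_T\le1}|f|$. For random forms, $\|\cdot\|_2$ refers to this norm. Consider the random form

$$
\Psi=\langle y_T,x_T\rangle+\langle q_T,w_T\rangle .
$$

**Reduction to $\Psi$.** Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(A^\top)$, so that $\operatorname{dist}(\theta_T,\Theta^\star)=\|\Pi x_T\|$. The supremum defining $\|\Psi\|_*$ is taken path by path, so we may test it at random terminal values.

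First take $(v_T,u_T)=(\Pi x_T,M^{-1}Ax_T)$. Then $q_T=0$, $y_T=Hx_T$, $\Psi=\|x_T\|_H^2$ and $V_T\le2S_T\|x_T\|_H^2$. By (2),

$$
J(\theta_T)-J^\star\le S_T\|\Psi\|_*^2 .
$$

Next take $(y_T,q_T)=(\Pi x_T,w_T/\beta_T)$. Then $\Psi=\Gamma_T$, and (9) gives

$$
\|\Pi x_T\|^2+\|w_T\|^2/\beta_T\le\tfrac54(S_T+1/\delta)\|\Psi\|_*^2 .
$$

It remains to prove $\mathbb E\|\Psi\|_*^2\le C\mathcal B$.

**Decomposition.** Write $z_k=(\theta_k,\omega_k)$. Equations (1) and (8) give

$$
\Psi=\langle y_0,x_0\rangle+\langle q_0,w_0\rangle+\sum_kN_k(z_k),
$$

where

$$
N_k(\theta,\omega)=-\alpha_k\langle y_{k+1},(\hat A_k-A)^\top\omega\rangle+\eta_k\big\langle q_{k+1},(\hat A_k-A)\theta+(\hat b_k-b)-(\hat M_k-M)\omega\big\rangle .
$$

By Cauchy–Schwarz and (10), the initial term has squared norm at most $2p_0\mathcal E_0$. Put

$$
\mathcal V=\tau\sum_kh_k^2p_kR_k^2 .
$$

Since $\sum_k\alpha_k(R_k-R)^2\le CR^2$, we have $\mathcal V\le C\mathcal B$. We will show that $\|\sum_kN_k(z_k)\|_2\le C\sqrt{\mathcal V}$. When $V_T\le1$, (10) gives

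$$
\|y_{k+1}\|\le\sqrt{2p_k},\qquad\eta_k\|q_{k+1}\|\le h_k\sqrt{2p_k}.\tag{11}
$$

Let $N_k^0=N_k$. For $l\ge1$, let $N_k^l$ be $N_k$ with $\hat A_k,\hat b_k,\hat M_k$ replaced by their conditional means given $\mathcal F_{k_l}$. With $l_k=\lfloor k/\tau\rfloor$, the tower property gives

$$
N_k(z_k)=\sum_{l=0}^{l_k}(U_k^l+B_k^l)+N_k^{l_k+1}(z_0),
$$

where

$$
U_k^l=N_k^l(z_{k_l})-\mathbb E_{k_{l+1}}N_k^l(z_{k_l}),\qquad
B_k^l=\mathbb E_{k_{l+1}}\big[N_k^l(z_{k_l})-N_k^l(z_{k_{l+1}})\big].
$$

**The boundary terms.** Since $\omega_0=0$, (11) and the assumptions give $\|N_k^{l_k+1}(z_0)\|_2\le C2^{-l_k}h_k\sqrt{p_k}\,R$. As $\sum_k4^{-l_k}\le2\tau$, Cauchy–Schwarz bounds the sum of these terms by $C\sqrt{\mathcal V}$.

**The centered terms.** For $l\le l_k$, (5) and (11) give

$$
\|U_k^l\|_2\le\|N_k^l(z_{k_l})\|_2\le C2^{-l}h_k\sqrt{p_k}\,R_k .
$$

Here the term in $y_{k+1}$ uses $\alpha_k\sqrt{\beta_{k_l}}\le h_k$. The term in $\hat M_k-M$ uses the last inequality of (5) when $l=0$. When $l\ge1$, it uses Assumption 3 and $m\|\omega_{k_l}\|_2\le CR$.

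The form $U_k^l$ is $\mathcal F_{k-l\tau+1}$-measurable and has mean zero given $\mathcal F_{k_{l+1}}$. For fixed $l$, the forms $U_k^l$ and $U_{k'}^l$ are therefore orthogonal in mean square when $|k-k'|>\tau$. Hence

$$
\Big\|\sum_{k\ge l\tau}U_k^l\Big\|_2^2\le(2\tau+1)\sum_{k\ge l\tau}\|U_k^l\|_2^2\le C4^{-l}\mathcal V .
$$

Taking square roots and summing over $l$ gives $C\sqrt{\mathcal V}$.

**The bias terms.** Set aside the part of $B_k^0$ that contains $\hat M_k-M$. By (11), Assumption 3 and (6), the remaining parts of $\sum_lB_k^l$ have norm at most

$$
C\sqrt{p_k}\,\big(\alpha_k\cdot\tau\eta_kR_k+h_k\cdot\tau h_kR+mh_k\cdot\tau\eta_kR_k\big)\le C\tau h_k^2\sqrt{p_k}\,R_k .
$$

The three terms come from $(\hat A_k-A)^\top\omega$, from $(\hat A_k-A)\theta$, and from $(\hat M_k-M)\omega$ with $l\ge1$. The inequality uses $m\eta_k=m\sqrt{\beta_k}\,h_k\le\sqrt2h_k$. By Cauchy–Schwarz and (S3), the sum over $k$ is at most $C(\tau\sum_kh_k^2)^{1/2}\sqrt{\mathcal V}\le C\sqrt{\mathcal V}$.

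**The part set aside.** This equals $-\sum_k\eta_k\langle q_{k+1},f_k\rangle$, where

$$
f_k=\mathbb E_{k_1}\big[(\hat M_k-M)(\omega_k-\omega_{k_1})\big]\in W.
$$

For $k<\tau$ we have $\omega_{k_1}=0$, so $\|f_k\|_2\le CR_k$ by (5). There are at most $\tau$ such terms. By (11) and Cauchy–Schwarz, they contribute at most $C\sqrt{\mathcal V}$.

For $k\ge\tau$, Assumption 3 gives $\mathbb E_{k_1}\hat M_k\preceq\frac32M$. Hence

$$
\mathbb E_{k_1}(\hat M_k-M)^2\preceq2\,\mathbb E_{k_1}\hat M_k+2M\preceq5M .
$$

The conditional Cauchy–Schwarz inequality then gives $\|f_k\|_{M^{-1}}^2\le5\,\mathbb E_{k_1}\|\omega_k-\omega_{k_1}\|^2$. Using the third inequality of (10), then (6) and $\tau\eta_k\le1$, we obtain

$$
\mathbb E\Big\|\sum_{k\ge\tau}\eta_k\langle q_{k+1},f_k\rangle\Big\|_*^2\le2\sum_{k\ge\tau}\alpha_kp_k\,\mathbb E\|f_k\|_{M^{-1}}^2\le C\tau^2\sum_k\alpha_k\eta_k^2p_kR_k^2\le C\mathcal V .
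$$

Thus $\mathbb E\|\Psi\|_*^2\le C(p_0\mathcal E_0+\mathcal V)\le C\mathcal B$. ∎

## D Proofs of Propositions 4, 5 and 6

We keep the normalization $L=1$. The stated bounds follow by undoing it.

**The schedule (3).** This paragraph applies to both Propositions 4 and 6. Put $g_k=1+\log S_k$ and $\varepsilon_k=S_k/S_{k+1}-1$. Then $1\le g_k\le\log n$ and

$$
\log(1+\varepsilon_k)=g_k-g_{k+1}=\Big(1-\frac1{g_0}\Big)\frac{g_kg_{k+1}}T .
$$

Let $\iota=\tau g_0^2/T$. Since $m\le1$, we have $\iota\le(\log^2n)/n\le2^{-13}$. It follows that $\varepsilon_k$ is nonincreasing and $\varepsilon_k\le2g_k^2/T$.

Let $0\le k-i\le\tau$. Each of the ratios $S_{i+1}/S_{k+1}$, $g_i/g_k$ and $g_{i+1}/g_{k+1}$ is at most $e^\iota$. From $x\le e^x-1\le xe^x$ we get $\varepsilon_i/\varepsilon_k\le e^{3\iota}$. Thus $\alpha_k=8S_{k+1}\varepsilon_k$ is nonincreasing, and $\alpha_i/\alpha_k\le e^{4\iota}\le5/4$.

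Since $\sum_k\alpha_k\le8S_0$, condition (S3) holds as soon as $8\tau\eta_0S_0\le1/20$.

Comparing the sum in the definition of $p_k$ with an integral, and using $\delta\le1$, gives

$$
S_kp_k\le\Big(\frac{1+\delta}{1+\delta S_k}\Big)^4\le\psi(S_k),\qquad\psi(S):=\min\Big\{1,\frac2{\delta S}\Big\}^2.\tag{12}
$$

For $S\in[S_{k+1},S_k]$ we have $g_k\le2(1+\log S)$ and $\psi(S_k)\le\psi(S)$. This justifies the integral bounds below.

**Proof of Proposition 4.** Here $\beta_k=2/(mS_{k+1})$ and $\eta_k=16\varepsilon_k/m$, so (S1) and (S2) hold. Solvability gives (S4). Also $\tau\eta_k\le32g_k^2/n$, so

$$
8\tau\eta_0S_0\le\frac{256\,N\log^2n}n=\frac1{32},
$$

which gives (S3). By (12),

$$
\tau\sum_kh_k^2p_k\le\frac Cn\int_1^{S_0}(1+\log S)^2\psi(S)\,\frac{dS}S\le\frac{C\ell^3}n,
\qquad
\tau\max_k\eta_kp_k\le\frac{32}n\max_k\frac{g_k^2}{S_k}\le\frac Cn .
$$

Indeed, the integral is at most $g_0^3$ because $\psi\le1$. Splitting it at $S=2/\delta$ shows that it is also at most $C\log^3(e/\delta)$.

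It remains to bound $p_0$.

- If $\log n\le4\log(e/\delta)$, then $\log n\le4\ell$, and $p_0\le1/N\le C\ell^2/n$.
- Otherwise $1/\delta\le n^{1/4}$, and $p_0\le2/(\delta N^2)\le C/n$.

Hence $\mathcal B\le CR^2\ell^3/n$. Proposition 7 with $S_T=1$ gives the first bound, and (2) gives the second. ∎

**Proof of Proposition 5.** The case $k=0$ is immediate. Fix $T\ge1$ and take the constant weights $S_k=1/\delta$. Then $\beta_k=2\delta/m$. Conditions (S1), (S2) and (S4) hold, using $K\ge4\tau$. For (S3),

$$
\tau\eta_0S_0=\frac{16\tau}{m\delta K}\le\frac1{20},\qquad\tau\sum_kh_k^2\le\frac{256\tau}{m\delta K}=\frac1{32}.
$$

Moreover,

$$
p_k=\delta\exp\Big(-\sum_{j=k}^{T-1}\frac2{j+K}\Big)\le\delta\Big(\frac{k+K}{T+K}\Big)^2 .
$$

Both $\sum_kh_k^2p_k$ and $\max_k\eta_kp_k$ are therefore at most $128/(m(T+K))$. Since $\mathcal E_0=\|\theta_0-\theta^\star\|^2$, the second bound of Proposition 7 is the claim at time $T$. ∎

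**Proof of Proposition 6.** Here $\beta_k=2/m\ge1$, so (S1), (S2) and (S4) hold. Also $\tau\eta_k\le32g_k^2S_k/n$. As $S_0^2=N$, we again have $8\tau\eta_0S_0\le1/32$, which gives (S3).

Let $Q$ denote the minimum in the statement. By (12),

$$
\tau\sum_kh_k^2p_k\le\frac Cn\int_1^{S_0}(1+\log S)^2\psi(S)\,dS\le\frac Cn\min\Big\{S_0\log^2n,\ \frac{\log^2(e/\delta)}\delta\Big\}\le CQ,
$$

$$
\tau\max_k\eta_kp_k\le\frac{32}n\max_kg_k^2\psi(S_k)\le\frac{C\ell^2}n\le CQ .
$$

We always have $p_0\le1/S_0\le C(\log n)/\sqrt n$. For the second term of the minimum there are two cases.

- If $\log n\le4\log(e/\delta)$, then $p_0\le2/(\delta N)\le C\log^2(e/\delta)/(\delta n)$.
- Otherwise $1/\delta\le n^{1/4}$, and $p_0\le4/(\delta^2N^{3/2})\le C/(\delta n)$.

Thus $\mathcal B\le CR^2Q$, and Proposition 7 with $S_T=1$ completes the proof. ∎
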